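# The Small-Stepsize Limit of the Majorize-Minimize Memory Gradient Algorithm Is Random, Even Without Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic majorize-minimize (MM) subspace algorithms are stabilized by a vanishing stepsize. Such a stepsize usually makes an algorithm track a differential equation. We ask which equation the MM memory gradient (3MG) algorithm tracks when its gradients are exact. On every positive definite quadratic with at least three distinct eigenvalues, and from almost every starting point, the candidate equation breaks down in finite time. Past that time, the trajectories have no limit as the stepsize tends to zero. They do converge in law under a vanishing uncertainty on the starting point. The limit is an explicit process whose search plane is restarted at random, with Poisson marks of intensity $dm/m^2$. Its loss curve is random, although its gradient norm decays exactly like $e^{-t}$. A local version holds for general smooth losses and metrics, and applies to binary logistic regression.**

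***Index Terms*—Majorization-minimization, memory gradient, vanishing stepsize, ODE method, Boole's transformation, convergence in law.**

## I. Introduction

A standard way to solve

$$\text{minimize}_{x\in\mathbb R^N}\ F(x)\tag{1}$$

in high dimension is to minimize, at each iteration, a quadratic majorant of $F$ over a small subspace. The 3MG algorithm [5] uses the plane spanned by the gradient and the previous step, as proposed in [13]. On a quadratic loss with its exact Hessian as metric, it is the conjugate gradient method.

To cope with gradient errors, Fest and Chouzenoux [8] damp the 3MG step by a factor $\gamma_k\to0$. They obtain almost sure convergence results, developed further in [4]. These analyses treat the subspace as a bounded preconditioner and do not describe the trajectory. For other stochastic algorithms, that description comes from the ODE method [2], which also covers momentum schemes with prescribed weights [1], [9]. In 3MG the momentum weight is recomputed by an exact minimization, so shortening the previous step does not weaken its influence. It is therefore natural to ask: *what is the continuous-time limit of damped 3MG?*

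We answer this question in the noise-free case of [8]. The point and the search plane first follow a differential equation. This equation drives the step toward the gradient direction, where it becomes singular. Near the singularity, the algorithm is a perturbation of Boole's chaotic map $p\mapsto p-\gamma/p$, which ejects the plane by an unpredictable amount. We prove that the ejections become a Poisson process, whatever the nonincreasing stepsize schedule.

Section II derives the differential equation and defines the random process. Section III proves the limit theorem. Section IV applies it to quadratic and logistic losses, and Section V concludes.

## II. Problem formulation

### A. Damped memory gradient scheme

Let $N\ge3$. The loss $F$ and the symmetric positive definite metric $A(\cdot)$ are of class $C^\infty$. Write $g=\nabla F$, $H=\nabla^2F$, $g_k=g(x_k)$ and $A_k=A(x_k)$. Without noise, the S3MG scheme of [8] reads

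$$x_{k+1}=x_k-\gamma_kd_k,\qquad d_k=D_k(D_k^\top A_kD_k)^\dagger D_k^\top g_k,\qquad D_k=[-g_k\mid x_k-x_{k-1}].\tag{2}$$

Iteration $k$ is given the duration $\gamma_k$. The *path* of the algorithm is the piecewise affine interpolation of its iterates in this time scale. A *cold start* means $x_{-1}=x_0$.

### B. State space

Where $g\neq0$, define

$$s=\frac{\|g\|^2}{\|g\|_A^2},\qquad r=g-sAg,\qquad \chi=-r^\top Hg.$$

Thus $sg$ is the memoryless MM step, and $r^\top g=0$. We work on the open set $\mathcal U=\{g\ne0,\ \chi>0\}$. Since $\|r\|^2=-s\,r^\top Ag$,

$$A(x)=\lambda H(x)+\mu I,\ \ \lambda>0\quad\Longrightarrow\quad\chi(x)=\|r\|^2/(\lambda s).\tag{3}$$

Let $P_x$ be the $A(x)$-orthogonal projector with kernel $\operatorname{span}(g(x))$, and let $\mathcal N_x(v)=P_xv/\|P_xv\|_{A(x)}$. A point $x$ with search plane $\operatorname{span}(g,w)$ is encoded by a *state* in

$$\mathcal M=\{z=(x,w):\ x\in\mathcal U,\ w^\top Ag=0,\ \|w\|_A=1\}.$$

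We say that $z$ lies *over* $x$. The direction in (2) is

$$d(z)=sg+uw,\qquad u=g^\top w=r^\top w.$$

On the hypersurface $\Sigma=\{u=0\}$ we have $d=sg$. This is also the direction used when $D_k$ has rank one.

Let $x'=x-\gamma d$, and let $H_\gamma$ be the mean of $H$ on $[x,x']$. Then $d-sg(x')=uw+\gamma sH_\gamma d$. The next plane is $\operatorname{span}(g(x'),d)$, so off $\Sigma$ one iteration is the map

$$S_\gamma(x,w)=\Big(x',\ \mathcal N_{x'}\big(w+\gamma\tfrac suH_\gamma d\big)\Big).\tag{4}$$

Differentiating at $\gamma=0$ gives a differential equation on $\mathcal M\setminus\Sigma$:

$$\dot x=-d,\qquad \dot w\in\tfrac suHd+\operatorname{span}(g,w).\tag{5}$$

The two remaining components of $\dot w$ are fixed by the constraints defining $\mathcal M$.

Near any compact arc of (5), compositions of maps $S_\gamma$ converge to the flow, with two derivatives, as the largest step tends to zero. This is the usual convergence of one-step schemes, applied to (5) and its variational equations. We call it *Euler convergence*.

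### C. Link with Boole's transformation

Let $q=s\chi^{-1/2}P_xHg$, so that $r^\top q=-s\sqrt\chi\ne0$. For $\xi=(x,e)\in\Sigma$ and $p\in\mathbb R$, set

$$J(\xi,p)=\big(x,\ \mathcal N_x(e+pq)\big).$$

Every $w$ splits uniquely into a multiple of $q$ and a vector orthogonal to $r$. Hence $J$ is a diffeomorphism onto the set of states with $w$ not parallel to $q$. It extends smoothly to $p=\pm\infty$, with values outside $\Sigma$.

**Lemma 1.** *In the coordinates $(\xi,p)$, the map $S_\gamma$ reads*

$$\xi'=\xi+\gamma a,\qquad p'=p-\frac\gamma p+\gamma b,\tag{6}$$

*where $a$ and $b$ are functions of $(\xi,p,m,\gamma)$, evaluated at $m=-\gamma/p$. They are smooth on a neighbourhood of $\Sigma\times\mathbb R^2\times\{0\}$.*

*Proof.* Let $\nu=\|e+pq\|_A$. Then $u=-ps\sqrt\chi/\nu$, and $(\nu^2-1)/p$ is smooth. Multiplied by $\nu$, the argument of $\mathcal N_{x'}$ in (4) equals

$$e+pq+\Big(m-\gamma\frac{\nu^2-1}{p}\Big)s\chi^{-1/2}H_\gamma g+\gamma sH_\gamma(e+pq).$$

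Regard $m$ as an independent variable. The new state is then smooth in $(\xi,p,m,\gamma)$, and it equals $J(\xi,p+m)$ at $\gamma=0$. Apply $J^{-1}$ and Taylor's formula in $\gamma$. ∎

Let $\tau(z)$ be the time at which the solution of (5) from $z$ reaches $\Sigma$, with $\tau=\infty$ if it does not. Let $\pi(z)$ be the point reached.

By Lemma 1, (5) reads $\dot\xi=a$, $\dot p=-1/p+b$, with $a,b$ evaluated at $m=\gamma=0$. Taking $p$ as the independent variable gives $d(t,\xi)/dp=-p\,(1,a)/(1-pb)$, which is smooth across $p=0$. Hence, near $\Sigma$,

$$\tau=p^2\hat\tau(\xi,p),\qquad\pi=\xi+p^2\hat\pi(\xi,p),\qquad\hat\tau(\xi,0)=\tfrac12,\tag{7}$$

with $\hat\tau,\hat\pi$ smooth. It follows that $\{\tau<\infty\}$ is an open neighbourhood of $\Sigma$ on which $\tau$ and $\pi$ are smooth. They are analytic if $F$ and $A$ are.

Let $X_t(z)$ be the $x$-component of the flow stopped at $\Sigma$. It is locally Lipschitz in $(t,z)$. Indeed, by (7), $\xi$ is a Lipschitz function of $(\pi,\tau\operatorname{sgn}p)$ near $\Sigma$, and the stopped flow fixes $\pi$ and replaces $\tau$ by $(\tau-t)_+$.

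### D. Restart process

Take nonzero *marks* $\mathbf m=(m_j)_{j\ge1}$ with $\sum_j\min(m_j^2,1)=\infty$. Start from $z$ at time $t$ and follow (5). At the $j$-th arrival in $\Sigma$, at a point $\xi_j$, jump to $J(\xi_j,m_j)$ and resume. If $z\in\Sigma$, the first jump is immediate.

The jumps change the plane but not $x$. We denote the resulting $x$-path by $Y(t,z,\mathbf m)$. All paths are extended as constants before their starting time.

Now take a Poisson process of points $(\ell,m)\in(0,\infty)\times\mathbb R$ with intensity $d\ell\,dm/m^2$. Let $\mathbf m^\delta$ list the marks with $|m|>\delta$ in order of increasing $\ell$. They are independent, with law

$$\mu_\delta(dm)=\tfrac{\delta}{2}\,m^{-2}\,\mathbf 1_{|m|>\delta}\,dm.$$

Let $\mathbb P^\delta_{t,z}$ be the law of $Y^\delta=Y(t,z,\mathbf m^\delta)$. The limit process will be obtained by letting $\delta\to0$.

## III. Asymptotical analysis

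Fix $T>0$. Paths are viewed in $C([0,T],\mathbb R^N)$ with the uniform norm, and $\mathcal W$ is the associated 1-Wasserstein distance.

### A. Assumptions

**Assumption 1.** There are increasing sets $\mathcal K_t\subset\mathcal U$, $0\le t\le3T$, such that $\{(t,x):x\in\mathcal K_t\}$ is compact. Moreover, for some $\gamma_*>0$, we have $x-\gamma d(x,w)\in\mathcal K_{t+\gamma}$ for every state $(x,w)$ over $\mathcal K_t$ and every $\gamma\le\min(\gamma_*,3T-t)$.

**Assumption 2.** For each $\xi\in\Sigma$ over $\mathcal K_T$, we have $\partial_m\tau(J(\xi,m))\ne0$ for almost every $m$ such that $\tau(J(\xi,m))<T$.

We will show that both assumptions always hold locally, and that they hold for every $T$ on quadratics.

Put $\mathcal K=\mathcal K_{3T}$ and let $L$ bound $\|d\|$ over $\mathcal K$. The positive constants $c,C$ depend only on $F,A,T,\mathcal K$. By Euler convergence, solutions of (5) inherit the confinement in Assumption 1. By (7) and compactness, for $\xi$ over $\mathcal K$,

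$$\tau(J(\xi,m))\ge c\min(m^2,1).\tag{8}$$

Restart paths issued from $\mathcal K_T$ are therefore well defined on $[0,T]$ and $L$-Lipschitz.

A *run* is a sequence, indexed by $n$, of executions of (2) with paths $x^n$. Its stepsizes are positive and satisfy

$$(\gamma^n_k)_k\text{ is nonincreasing},\qquad\sum_k\gamma_k^n=\infty,\qquad\lim_n\gamma_0^n=0.\tag{9}$$

Execution $n$ starts at a time $t^n\to t\in[0,T]$, from a random state over $\mathcal K_{t^n}$.

A run is a *seed at $(t,z)$*, where $z\notin\Sigma$, if its initial state is $z^n(\omega)$ and:

- $\omega$ is uniform on $[-\sigma_n,\sigma_n]$, with $\sigma_n\to0$ and $\sigma_n/\gamma^n_0\to\infty$;
- the curves $z^n$ are bounded in $C^2$, with $z^n(0)\to z$ and $(z^n)'(0)\to v$;
- $D\tau(z)v\ne0$ if $t+\tau(z)<T$.

Thus a seed has a vanishing, one-dimensional uncertainty, which need only be large compared with one step.

### B. Convergence results

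We first construct the limit process.

**Lemma 2.** *Let Assumption 1 hold.*

*(i) For $t,t'\le T$, for $\xi,\xi'\in\Sigma$ over $\mathcal K_T$, and for any marks,*
$$\|Y(t,\xi,\mathbf m)-Y(t',\xi',\mathbf m)\|_\infty\le C(|t-t'|+\|\xi-\xi'\|).$$

*(ii) For $t=0$ and $z$ over $\mathcal K_0$, the paths $Y^\delta$ converge a.s. to a path $Y$, and $\mathbb E\|Y^\delta-Y\|_\infty\le C\delta$.*

*Proof.* (i) Since paths are bounded and $L$-Lipschitz, we may take $t=t'=0$ and $\|\xi-\xi'\|$ small.

The pairs $(t,z)$, $t\le T$, such that $X(z)$ stays in $\mathcal K$ during $[0,t]$ form a compact set. On this set $X$ is Lipschitz. The states that reach $\Sigma$ in this way form a compact set $\mathcal E\subset\{\tau<\infty\}$. Put
$$G(\xi,m)=\big(\tau(J(\xi,m)),\ \pi(J(\xi,m))-\xi\big).$$
If $J(\xi,m)\in\mathcal E$ and $\|\xi-\xi'\|\le c$, then
$$\|G(\xi,m)-G(\xi',m)\|\le C\min(m^2,1)\,\|\xi-\xi'\|.$$
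This follows from (7) for small $m$, and from compactness otherwise.

Let $(t_j,\xi_j)$ and $(t_j',\xi_j')$ be the $j$-th arrivals of the two paths, and let $\Delta_j$ be their distance. As long as $\min(t_{j+1},t'_{j+1})\le T$, induction and (8) give
$$\Delta_{j+1}\le\Delta_1\prod_{i\le j}\big(1+C\min(m_i^2,1)\big)\le e^{CT/c}\Delta_1.$$
Given $t\le T$, take the last $j$ with $\min(t_j,t_j')\le t$. At time $t$, the two paths are within $L\Delta_j$ of $X_{(t-t_j)_+}(J(\xi_j,m_j))$ and of its primed analogue. These two points differ by at most $C\Delta_j$.

(ii) By (7) and (i), deleting one small mark $m$ changes a path by at most $Cm^2$. By (8), only the marks up to the $\lceil T/c\rceil$-th one of modulus above 1 matter. So for $\delta'<\delta$, the distance $\|Y^\delta-Y^{\delta'}\|_\infty$ is at most $C$ times the sum of $m^2$ over those marks with $|m|\le\delta$. This sum has mean $\lceil T/c\rceil\delta$ and decreases to zero a.s. ∎

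Denote the law of $Y$ by $\mathbb P_z$. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, the paths of every seed at $(0,z)$ converge in law to $\mathbb P_z$.*

The limit depends neither on the stepsize schedules nor on the initial uncertainty. The next result shows that it is random.

**Theorem 2.** *Let Assumption 1 hold, let $z$ lie over $\mathcal K_0$, and suppose that $\tau(z)<T$.*

*(i) Under $\mathbb P_z$, the law of the loss curve $F\circ Y$ has no atom.*

*(ii) The support of $\mathbb P_z$ contains the path that follows (5) until $\tau(z)$ and the memoryless flow $\dot x=-sg$ afterwards.*

### C. Proof of Theorem 1

We follow curves of initial states through the region near $\Sigma$. Lemma 3 controls their distortion. Lemma 4 shows that they soon fall into a narrow interval around $p=0$, from which they are ejected with a mark of law close to $\mu_\delta$. We then sum the errors over all ejections.

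Fix a small $\delta>0$. We often drop the index $n$, and we assume $\gamma_0\le\delta^2/100$.

A *$\gamma$-standard pair* is a graph $\xi=\phi(p)$ over an interval, lying over $\mathcal K$, together with a positive density $\varrho(p)$, such that
$$\|\phi'\|\le1,\qquad\sqrt\gamma\,\|\phi''\|\le8,\qquad\sqrt\gamma\,|(\log\varrho)'|\le8.$$
It remains standard when $\gamma$ decreases. The *core* is the set $\{|p|\le2\sqrt\gamma\}$. A *hole* is a standard pair over $(-\gamma/\delta,\gamma/\delta)$, and its *centre* is $\phi(0)$. At step $k$, these terms refer to $\gamma=\gamma_k$.

**Lemma 3.** *If $\delta$ is small enough, $S_\gamma$ preserves the three bounds above for every $\gamma$-standard pair over a subinterval of $[\gamma/\delta,2\delta]$. With $h=\gamma/p^2$, the new coordinate $f(p)$ satisfies*

$$f'\ge1+\frac h2,\qquad p-\frac{5\gamma}{4p}\le f(p)\le p-\frac{3\gamma}{4p}.\tag{10}$$

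*The symmetric statement holds for $p<0$.*

*Proof.* Let $\tilde a(p),\tilde b(p)$ be the values of $a,b$ along the graph. The image is parametrized by $\psi=\phi+\gamma\tilde a$ and $f=p-\gamma/p+\gamma\tilde b$. The bounds on $f$ follow from $|\tilde b|\le C\le1/(4p)$.

The argument $(\phi,p,-\gamma/p)$ has derivatives $(\phi',1,h)$ and $(\phi'',0,-2h^{3/2}/\sqrt\gamma)$. Also $\gamma(1+h)=h(p^2+\gamma)\le5\delta^2h$. Hence, for small $\delta$,
$$\gamma\|\tilde a'\|\le C\gamma(1+h)\le\frac h2,\qquad\gamma^{3/2}\|\tilde a''\|\le C\gamma(1+h)^2\le\frac{h(1+h)}2,$$
and likewise for $\tilde b$. With $\lambda=1+h/2$, and using $2h^{3/2}\le h(1+h)$, we obtain
$$\|\psi'\|\le\lambda\le f',\qquad\sqrt\gamma\,|f''|\le3h\lambda,\qquad\sqrt\gamma\,\|\psi''\|\le8+h\lambda.$$
The image pair $(\phi_+,\varrho_+)$ therefore satisfies $\|\phi_+'\|\le1$ and
$$\sqrt\gamma\,\|\phi_+''\|=\sqrt\gamma\,\frac{\|\psi''-\phi_+'f''\|}{f'^2}\le\frac{8+4h}{\lambda}=8,$$
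$$\sqrt\gamma\,|(\log\varrho_+)'|=\sqrt\gamma\,\Big|\frac{(\log\varrho)'}{f'}-\frac{f''}{f'^2}\Big|\le\frac{8+3h}\lambda\le8.\qquad∎$$

We record three consequences of (10).

- **(a)** A step that keeps the sign of $p$ lowers $p^2$ by at least $3\gamma/4$. A step from outside the core keeps the sign and ends at $|f|\ge\sqrt\gamma$. So the core is reached from $p$ within time $4p^2/3$.
- **(b)** In the core, $|f(p)|\le4\gamma/|p|$. So the next visit to the core occurs within time $C\gamma^2/p^2$.
- **(c)** The point $\gamma/\delta$ is sent into $[-5\delta/4,-\delta/2]$, and symmetrically for $-\gamma/\delta$.

**Lemma 4.** *Consider a seed at $(t,z)$ with $\bar t=t+\tau(z)<T$. For large $n$, the range of $\omega$ splits into a discarded set of probability $o(1)$, some intervals, and a remainder. On each interval, the conditional law of the state at some time $\theta\le T$ is a hole, with a centre $\xi$. Put $\theta=T$ on the remainder and $\theta=\bar t$ on the discarded set. Then*

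$$\theta\ge\bar t-o(1)\ \text{ uniformly},\qquad\mathbb E|\theta-\bar t|\le C\delta^2,\qquad\|\xi-\pi(z)\|\le C(|\theta-\bar t|+\delta^2).$$

*Proof.* **Entry.** Transport $v$ by the flow for the time $\tau(z)-\epsilon$, and write the result as $(v^\xi,v^p)$. The values of $D\tau$ and $D\pi$ on this vector do not depend on $\epsilon$. By (7), as $\epsilon\to0$, $v^\xi$ stays bounded while $pv^p\to D\tau(z)v\ne0$.

Fix $\epsilon$ so small that $|p|<\delta$ and $\|v^\xi\|<|v^p|$. By Euler convergence, for large $n$ the law of the state at the first step after time $\bar t-\epsilon$ is a standard pair. Indeed, its $\phi''$ and $(\log\varrho)'$ are bounded independently of $n$. Call this step the entry, and assume without loss of generality that $p>0$ there.

At entry, the time and the coordinate $\xi$ are within $C\delta^2$ of $\bar t$ and $\pi(z)$. Afterwards, $\xi$ moves by at most $C\gamma_k$ per step. This gives the third estimate. The first follows from Euler convergence on each $[t,\bar t-\epsilon']$.

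**Cutting.** A *ray* at step $k$ is a standard pair over $(\gamma_k/\delta,\beta)$, or over its mirror image, with $\beta\le2\delta$.

Let $k_1$ be the first step at which the lower end of the entering pair is at most $\gamma_{k_1}/\delta$. Discard the part below this value. What is left is the first ray. Then proceed recursively:

- A ray contained in the core is discarded.
- Any other ray is mapped forward. By (a), (c) and Lemma 3, its image is a standard pair covering $(-\gamma_{k+1}/\delta,\gamma_{k+1}/\delta)$. Cut it into a hole and two rays.

The holes are set aside, and give the intervals of the statement. The procedure stops when the time exceeds $T$, and the surviving points form the remainder.

**Elapsed time.** By (a) and (b), the time from entry to the first core visit after step $k_1$ is at most $C\delta^2$. Any later core visit from which the procedure continues takes place on a ray adjacent to a hole $W$ cut at the same step $k$.

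On the core, the unconditioned density of that pair is within a factor $e^{16}$ of $\varrho(0)$. By (b), the visits adjacent to $W$ contribute at most
$$C\varrho(0)\int_{\gamma_k/\delta}^\infty\frac{\gamma_k^2}{p^2}\,dp=C\varrho(0)\gamma_k\delta\le C\delta^2\,\mathrm{Prob}(W)$$
to the expected time. The holes are disjoint events, so summing gives the second estimate.

**Discarded rays adjacent to an earlier hole.** In terms of $\omega$, the outer end of a discarded ray $R$ is either an end of the first ray or an edge of a hole $W$ cut at an earlier step $i$. Consider the second case.

Since $f'\ge1$, the length of $R$ at step $i+1$ is at most $2\sqrt{\gamma_0}$. By (c), $R$ then lies in $\{|p|\ge\delta/4\}$. By (10), at step $i$ it lay in $\{|p|\le5\gamma_i/\delta\}$, where $f'\ge\delta^2/(50\gamma_i)$. Its length at step $i$ was thus at most $100\gamma_i\sqrt{\gamma_0}/\delta^2$, and
$$\mathrm{Prob}(R)\le C\sqrt{\gamma_0}\,\delta^{-1}\,\mathrm{Prob}(W).$$
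Each hole is charged at most twice. These rays therefore have total probability $o(1)$.

**Other discarded parts.** At most three remain: the part removed at step $k_1$, and one ray for each end of the first ray. Each lies in the core at some step, having been positive until then. For the ray at the inner end, this holds at step $k_1$ by the preceding argument.

Up to that step, such a part has length at most $2\sqrt{\gamma_0}$. At the first step $j$ when it meets $(0,2\sqrt{\gamma_0}]$, it therefore lies in $[\sqrt{\gamma_0},4\sqrt{\gamma_0}]$. At the steps $i<j$ from entry on, (6) gives
$$\frac{d(p_{i+1}^2)}{d(p_i^2)}=\frac{ff'}{p_i}\ge1-\frac{\gamma_i^2}{p_i^4}-\frac{C\gamma_i}{p_i}\ge\frac12 .$$
By (a), $\gamma_i\le\frac43(p_i^2-p_{i+1}^2)$. Telescoping gives $\sum\gamma_i^2/p_i^4\le4/3$ and $\sum\gamma_i/p_i\le8\delta/3$, so the product of these derivatives is bounded below.

Hence $p^2$ varies by $O(\gamma_0)$ on this part at entry. There, $|d(p^2)/d\omega|$ is bounded below independently of $n$. The probability of the part is thus $O(\gamma_0/\sigma_n)=o(1)$. ∎

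*Proof of Theorem 1.* A *hole run at $(t,\xi)$* is a run whose initial laws are holes with centres tending to $\xi$. Let $\alpha(t)$ be the supremum of
$$\limsup_n\mathcal W\big(\mathrm{Law}(x^n),\mathbb P^\delta_{t',\xi}\big)$$
over all hole runs at $(t',\xi)$ with $t'\in[t,T]$. Set $\alpha(t)=0$ for $t>T$. The function $\alpha$ is finite and nonincreasing.

**Step 1: from seeds to holes.** We claim that every seed at $(t,z)$ satisfies

$$\limsup_n\mathcal W\big(\mathrm{Law}(x^n),\mathbb P^\delta_{t,z}\big)\le C\delta^2+\alpha(\bar t),\qquad\bar t=t+\tau(z).\tag{11}$$

By Euler convergence and the Lipschitz bound, $x^n$ converges uniformly to the solution of (5) up to time $\min(\bar t,T)$. This settles the case $\bar t\ge T$. Otherwise, apply Lemma 4. The discarded set costs $o(1)$, and on the remainder the two paths differ by at most $2L|\theta-\bar t|+o(1)$.

On each hole, the conditional law of $x^n(\max(\cdot,\theta))$ is within $\alpha(\bar t)+o(1)$ of $\mathbb P^\delta_{\theta,\xi}$, uniformly over the holes. If this failed, we could extract a sequence of offending holes along which $(\theta,\xi)$ converges. By Lemma 2(i), this hole run would contradict the definition of $\alpha(\bar t)$.

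By Lemmas 2(i) and 4,
$$\mathcal W\big(\mathbb P^\delta_{\theta,\xi},\mathbb P^\delta_{\bar t,\pi(z)}\big)\le C(|\theta-\bar t|+\delta^2).$$
The motion between $\bar t$ and $\theta$ costs at most $L|\theta-\bar t|$. Taking expectations gives (11).

**Step 2: from holes to seeds.** Consider a hole run at $(t',\xi)$, and put $m=-\gamma_0/p$. The density of $p$ is uniform up to a factor $e^{\pm16\sqrt{\gamma_0}/\delta}$. So the law of $m$ tends to $\mu_\delta$ in total variation.

The same is true of $m_0+\omega$, where $m_0\sim\mu_\delta$ and $\omega$ is independent and uniform on $[-\sqrt{\gamma_0},\sqrt{\gamma_0}]$. We may thus replace $m$ by $m_0+\omega$ at a cost $o(1)$.

By Lemma 1 and the bounds on $\phi$, the state after one step converges to $J(\xi,m)$, locally in $C^2$ as a function of $m$. By Assumption 2, conditioning on almost any value of $m_0$ gives a seed at $(t',J(\xi,m_0))$. Moreover,
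$$\mathbb P^\delta_{t',\xi}=\int\mathbb P^\delta_{t',J(\xi,m_0)}\,\mu_\delta(dm_0).$$
Integrate (11), using the convexity of $\mathcal W$ and the reverse Fatou lemma. Since $\mu_\delta(|m|>1)=\delta$, (8) yields
$$\alpha(t)\le C\delta^2+(1-\delta)\alpha(t)+\delta\,\alpha(t+c).$$

**Step 3: conclusion.** It follows that $\alpha(t)\le C\delta+\alpha(t+c)$, and hence $\alpha(0)\le C\delta$. By (11) and Lemma 2(ii), every seed at $(0,z)$ satisfies $\limsup_n\mathcal W(\mathrm{Law}(x^n),\mathbb P_z)\le C\delta$. Let $\delta\to0$. ∎

### D. Proof of Theorem 2

(i) Fix a small $\epsilon>0$, and let $m$ be the first mark with $|m|>\epsilon$. For $\delta<\epsilon$, let $(\theta^\delta,\xi^\delta)$ be the time and place at which $Y^\delta$ uses this mark. If it is not used before $T$, take $(T,\pi(z))$ instead.

This pair depends only on earlier marks, so it is independent of $m$. The squares of the earlier marks have mean sum $\epsilon^2$. By (7), $\mathbb E(\theta^\delta-\tau(z))\le C\epsilon^2$.

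Take a subsequential limit in law $(Y,\theta,\xi,m)$ of $(Y^\delta,\theta^\delta,\xi^\delta,m)$. Then $m\sim\mu_\epsilon$ is independent of $(\theta,\xi)$, and $Y(\theta+t)=X_t(J(\xi,m))$ for $0\le t\le\min(c\epsilon^2,T-\theta)$. On $\{\theta<T\}$, with $\xi=(x,e)$, the right derivative of $F\circ Y$ at $\theta$ is
$$-g^\top d=-s\|g\|^2-\frac{m^2s^2\chi}{\|e+mq\|_A^2}.$$
Given $(\theta,\xi)$, at most two values of $m$ match the right derivative of a prescribed curve. So any atom has mass at most $\mathrm{Prob}(\theta=T)\le C\epsilon^2/(T-\tau(z))$. Let $\epsilon\to0$.

(ii) For $\ell_0$ large, the following event has positive probability: all marks with $\ell\le\ell_0$ have modulus at most $\epsilon$, and their squares sum to more than $T/c$. On this event, for small $\delta$, we have $|p|\le\epsilon$ on $[\tau(z),T]$. Hence $\|\dot Y^\delta+sg\|\le C\epsilon$ there. Gronwall's lemma shows that $Y$ is within $C\epsilon$ of the stated path. ∎

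### E. Discussion about the assumptions

Condition (9) covers constant steps. It also covers the schedule used in [8], either scaled, $\gamma^n_k=n^{-1}(k+1)^{-0.51}$, or shifted, $\gamma_k^n=(n+k)^{-0.51}$.

Assumptions 1 and 2 only determine how long the description lasts. The onset of randomness needs neither.

**Corollary 1.** *Let $F$ and $A$ be smooth, and let $0<\tau(z)<\infty$. There exists $T'>\tau(z)$ with the following property. For every seed at $(0,z)$ with $D\tau(z)v\ne0$, with no confinement required, the paths converge in law on $[0,T']$ to the restart process. The law of its loss curve has no atom.*

*Proof.* Let $\pi(z)$ lie over $\bar x$. Choose a closed ball $B(\bar x,2\epsilon)\subset\mathcal U$, and let $L$ bound $\|d\|$ over it. Then $\mathcal K_t=B(\bar x,\epsilon+Lt)$ satisfies Assumption 1 if $3LT\le\epsilon$.

For small $T$, the bound (8) over this ball shows that $\tau(J(\xi,m))<T$ forces $m$ to be small. Then $\partial_m\tau=m+O(m^2)$ by (7), so Assumption 2 holds.

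By Euler convergence, the seed is transported to a seed at a point of the orbit shortly before $\pi(z)$. Apply Theorems 1 and 2 from there. ∎

### F. Link to existing works

The results of [4], [8] concern convergence to stationary points. The theory of differential inclusions [3] constrains the limit paths of a scheme such as (2), but does not select a law on them.

Chaos in deterministic optimization is known in other regimes. It occurs for steepest descent with a fixed relaxation factor [14]. In [11], gradient descent behaves stochastically because the loss has a microscopic scale that the step does not resolve. In [12], an external chaotic signal is injected. Here the loss is fixed and may be quadratic, the step tends to zero, and nothing is injected during the iterations.

Randomness that survives a vanishing perturbation is called spontaneous stochasticity. It is proved in [7] for equations with a point singularity, under ergodic hypotheses on a renormalized system. Our singularity is an impasse surface in the sense of [15].

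The closest limit theorems we know are those for Boole's map and other intermittent interval maps [16], [17]. They concern a fixed one-dimensional map, which corresponds to $a=b=0$ and a constant step in (6). In our setting the step varies, $\xi$ and $p$ are coupled, and large excursions leave the neighbourhood of $\Sigma$. We borrow the method of standard pairs from Dolgopyat [6], and the construction of a process from Poisson excursions from Itô [10].

## IV. Application to quadratic and logistic losses

### A. Quadratic losses

Let $F(x)=\frac12x^\top Ax$, with the exact metric $A(\cdot)\equiv A$. By (3), $\mathcal U$ consists of the nonzero vectors that are not eigenvectors. Let $y=x-d$ be the undamped 3MG point, which minimizes $F$ on $x+\operatorname{span}(g,w)$.

**Lemma 5.** *Assumptions 1 and 2 hold for every $T$, with $\mathcal K_0$ containing any given compact subset of $\mathcal U$. Along (5), $F(y)$ is constant. Moreover, $\tau<\infty$ if and only if $y\ne0$.*

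*Proof.* We have $\|y\|_A\le\|x-sg\|_A=\|A^{-1}r\|_A$ and $x'=(1-\gamma)x+\gamma y$. The map $r$ is homogeneous of degree one and smooth off the origin, hence Lipschitz. So, for small $\gamma$, $\|r(x')\|\ge e^{-C_1\gamma}\|r(x)\|$, with $C_1$ depending only on $A$. Also $F(x')\le F(x)$. Assumption 1 therefore holds with
$$\mathcal K_t=\{F\le R,\ \|r\|\ge e^{-C_1t}/R\}$$
and $R$ large.

Let $V=\operatorname{span}(g,w)$. Along (5) we have $\dot g=-Ad$, so $s\dot g+u\dot w\in V$. Hence $\dot d\in V$ and $\dot y\in V$. Since $\nabla F(y)\perp V$, the value $F(y)$ is constant.

Next, $F(x)-F(y)=\frac12g^\top d$ and $\frac{d}{dt}F(x)=-g^\top d$. So $F(x)-F(y)$ decays exactly like $e^{-2t}$. With $\kappa$ the condition number of $A$, however,
$$F(x)-F(y)\ge\tfrac12s\|g\|^2\ge F(x)/\kappa\ge F(y)/\kappa.$$
If $y\ne0$, the solution cannot exist forever, and by confinement it must reach $\Sigma$. If $y=0$, it never reaches $\Sigma$, where $y=A^{-1}r\ne0$. By continuous dependence, $\tau\to\infty$ near the states with $y=0$.

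Finally, fix $\xi=(x,e)\in\Sigma$. The planes $\operatorname{span}(g,e+mq)$ meet pairwise only in $\operatorname{span}(g)$, which does not contain $x$. So $y=0$ for at most one value $m_*$.

If $m_*$ exists, the analytic function $m\mapsto\tau(J(\xi,m))$ is unbounded on each side of $m_*$. Otherwise, it is analytic on $\mathbb R$ and nonconstant by (7). In both cases its derivative vanishes on a null set, which is Assumption 2. ∎

Thus equation (5) alone can never bring the loss below the initial value of $F(y)$. Only the restarts lower that level, each by $u^2/2$.

After a cold start, the first search plane is $\operatorname{span}(g_1,g_0)=\operatorname{span}(g_1,Ag_0)$. The corresponding state is smooth in $(x_0,\gamma_0)$. At $\gamma_0=0$ it equals
$$z^\star(x_0)=\big(x_0,\ \mathcal N_{x_0}(Ag_0)\big).$$
Put $\tau^\star=\tau\circ z^\star$ and $\mathbb Q_{x_0}=\mathbb P_{z^\star(x_0)}$.

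**Theorem 3.** *Suppose that $A$ has at least three distinct eigenvalues. Fix any $T>0$ and stepsizes satisfying (9), and let $x^n(\cdot\,;x_0)$ be the cold-started path.*

*(i) For almost every $x_0$, $\tau^\star(x_0)<\infty$ and $\nabla\tau^\star(x_0)\ne0$. At such a point, let $v^\top\nabla\tau^\star(x_0)\ne0$, and let $\omega$ be uniform on $[-\sigma_n,\sigma_n]$, with $\sigma_n\to0$ and $\sigma_n/\gamma_0^n\to\infty$. Then $x^n(\cdot\,;x_0+\omega v)$ converges in law to $\mathbb Q_{x_0}$.*

*(ii) If $x_0$ has any density $\rho$, then $x^n(\cdot\,;x_0)$ converges in law to $\int\mathbb Q_{x}\,\rho(x)\,dx$.*

*(iii) For almost every $x_0$, every path in the support of $\mathbb Q_{x_0}$ is a cluster point of the deterministic sequence $x^n(\cdot\,;x_0)$. In particular, if $T>\tau^\star(x_0)$, neither the paths nor their loss curves converge.*

*(iv) Under $\mathbb Q_{x_0}$, a.s. $\|\nabla F(Y(t))\|=e^{-t}\|\nabla F(x_0)\|$ for all $t\le T$.*

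*Proof.* (i) Let $x_0\in\mathcal U$. At $z^\star(x_0)$, we have $y=0$ exactly when $x_0\in\operatorname{span}(Ax_0,A^2x_0)$. This means that $x_0$ has components in only two eigenspaces.

By Lemma 5, $\tau^\star$ is therefore finite and analytic on the open, full-measure set of points with at least three components. Shrinking all but two components to zero shows that $\tau^\star$ is unbounded on each connected component of this set. So $\nabla\tau^\star\ne0$ almost everywhere. The states after the first step form a seed, and Theorem 1 applies.

(ii) Draw $v$ uniformly on the unit sphere, with $x_0,v,\omega$ independent. The law of $x_0+\omega v$ tends to that of $x_0$ in total variation. Integrate (i) over $(x_0,v)$.

(iii) Let $B$ belong to a countable base of open sets of paths, and let $n_0\in\mathbb N$. Let $E$ be the set of $x_0$ such that $x^n(\cdot\,;x_0)\notin B$ for all $n\ge n_0$. If $E$ is not null, apply (ii) to a density that is positive exactly on $E$. The portmanteau theorem gives $\mathbb Q_{x_0}(B)=0$ almost everywhere on $E$. Taking the union over $B$ and $n_0$ proves the first claim. The second follows from Theorem 2(i).

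(iv) Since $g^\top Ad=\|g\|^2$, we have $\frac{d}{dt}\|g\|^2=-2\|g\|^2$ along each $Y^\delta$. Let $\delta\to0$. ∎

The eigenvalue condition is sharp. With at most two distinct eigenvalues, a cold start gives $d_k=x_k$ for all $k\ge1$, and the limit is $e^{-t}x_0$.

By (iv), a plot of the gradient norm does not reveal the randomness. By (iii) and Theorem 2(ii), for almost every $x_0$ there is a subsequence of schedules along which the memory has asymptotically no effect after time $\tau^\star(x_0)$.

### B. Binary logistic regression

Consider the regularized logistic loss and the majorant metric of [8, Sec. IV]. Both are smooth. At $x=0$, the Hessian and the metric are each a positive multiple of the data Gram matrix plus a multiple of $I$.

By (3), $0\in\mathcal U$ unless $\nabla F(0)$ is zero or an eigenvector of that Gram matrix. Outside this case, (7) provides a nonempty open set of initial points and memory directions with $0<\tau<\infty$ and $D\tau\ne0$. Corollary 1 applies to each of them.

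## V. Conclusion

With exact gradients, damped 3MG follows a differential equation only until its step aligns with the gradient. From then on, its small-stepsize limit is a process with Poisson restarts of the search plane. On positive definite quadratics with at least three distinct eigenvalues, this happens from almost every cold start, and the description holds on every bounded time interval.

For general losses, we have proved it without further assumptions only for a short time past the first breakdown. We have not treated persistent gradient noise, nor the limit $k\to\infty$ along a single fixed schedule.
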